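\documentclass{scrartcl}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\K{\mathcal K}
\newcommand\lo{\underline u}
\DeclareMathOperator\inte{int}

\title{The topology of mutual observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hedges' compact closed category of computable open games contains games in which every player observes the moves of all the others, the play being a least fixpoint. We ask when such a game must have a pure equilibrium whose play terminates. We take moves from compact metric spaces and partial moves to be compact subsets, extend payoffs to partial moves in the most defined way, and assume that players rank an interval of payoffs no higher than its lower endpoint. Then a terminating equilibrium exists for all continuous payoffs iff either at most one move space is infinite, or every move space is \emph{rugged}: each continuous real function on it has a dense set of local maxima. Cantor space is rugged, and so are some infinite connected spaces, but the interval is not.

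We then turn to two-player zero-sum games on a square, with payoff intervals compared by their lower endpoints. Here existence of a terminating equilibrium is $\Sigma^1_1$-complete, some computable game has terminating equilibria but none with a hyperarithmetic outcome, and existence fails throughout a $C^1$-neighbourhood of an explicit quartic polynomial.
\end{abstract}

\section{Introduction}

A basic source of pure equilibria is perfect information: somebody moves first, somebody else watches and moves second, and backward induction does the rest.
Compositional game theory \cite{GHWZ} records who watches whom by the wires of a string diagram.
Hedges \cite{Hedges} made its category of games compact closed, by passing to directed-complete partial orders and resolving loops by least fixpoints.
This allows a diagram in which \emph{everybody} watches everybody else.
His example is matching pennies, which acquires pure equilibria when each coin can depend on the other, although the play deadlocks if both players insist on waiting.

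Is this a general phenomenon?
That is, for which spaces of moves does mutual observation guarantee a pure equilibrium that does not deadlock?

It is tempting to answer `all compact ones', since the players can agree on an order of play, and continuous games of perfect information with compact move spaces have pure equilibria \cite{Harris}.
But the strategies of a computable open game are Scott-continuous, so a small deviation can only meet with a small response.
On the other hand, the players gain the ability to reveal their moves gradually, each in return for information about the others.
We find that the balance between these effects is decided by one topological property.
Call a space \emph{rugged} if the local maxima of every continuous real function on it are dense.
In the terminology of section \ref{sec:model}, our main result is the following.

\begin{proposition}\label{prop:main}
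Let $X_1, \ldots, X_n$ be nonempty compact metric spaces, $n \geq 2$, and fix any cautious order on payoff intervals.
The following are equivalent:
\begin{enumerate}
\item For all continuous $u_1, \ldots, u_n : \prod_j X_j \to \R$, the mutual observation game has a terminating equilibrium.
\item At most one $X_j$ is infinite, or every $X_j$ is rugged.
\end{enumerate}
\end{proposition}

For compact sets of real numbers, the condition says that at most one is infinite or that none contains a nondegenerate interval.
In general, however, it is not a matter of disconnectedness.
There are rugged continua, on which a player cannot announce even one bit by saying which of two open halves contains her move.

Little seems to be known about existence in this setting; Fiaschi and Censi \cite[section 2.5]{FC} note the absence of existence results in \cite{Hedges} and related work on open games.
The closest result we know is that of Gudmundsson and Hougaard \cite{GH}, whose players commit to reaction functions on finite sets of moves, and who obtain equilibria by backward induction.
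(In program equilibrium \cite{Tennenholtz} the players instead observe each other's strategies.)
For Cantor space, existence is essentially the known theorem on infinite sequential games with finitely many moves per turn and continuous payoffs \cite{FL, EO}.
What we add is necessity, and an existence proof that needs no digits.
That proof uses rising guarantees backed by threats, a pattern found for example in \cite{LeRoux}, and it replaces digits with a Baire category argument.
Commitment by shrinking one's set of moves is studied, with different solution concepts, in \cite{BHR, DI}.
Small responses to small deviations also appear in the local minimax points of Jin, Netrapalli and Jordan \cite{JNJ}, who show that those need not exist.

In the last section we consider zero-sum games on a square, comparing intervals by their lower endpoints, and show that existence is $\Sigma^1_1$-complete.
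We finish with a polynomial game that has no terminating equilibrium, even after perturbation, but gains one when the same real numbers are played as streams of binary digits.

\section{Mutual observation}\label{sec:model}

Throughout, $X_1, \ldots, X_n$ are nonempty compact metric spaces, $X = \prod_j X_j$, and the payoffs $u_i : X \to \R$ are continuous.
Products carry the maximum metric.
A subscript $-i$ omits the $i$th coordinate, and we write $u_i (y, w)$ for $y \in X_i$ and $w \in X_{-i}$.

The moves of player $i$ live in the \emph{upper space} $\K X_i$ of nonempty compact subsets of $X_i$, ordered by reverse inclusion \cite{Edalat}.
Its least element is $X_i$, its directed suprema are intersections, and its maximal elements are the singletons, which we identify with points.
For two points it is the flat domain used in \cite{Hedges}.
A \emph{box} is a product of nonempty compact sets, that is, an element of a product of upper spaces.
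A box is the directed intersection of the boxes that are neighbourhoods of it.
By compactness, a Scott-continuous map $h$ on boxes therefore has the following property:
\begin{equation}\label{eq:usc}
\text{if $h (A) \subseteq W$ with $W$ open, then $h (B) \subseteq W$ for some neighbourhood $B$ of $A$.}
\end{equation}

Payoffs live in the interval domain.
We extend $u_i$ to boxes by
\[ \hat u_i (A) = \left[ \min_A u_i, \max_A u_i \right] \]
which is its most defined continuous extension, and we write $\lo_i (A) = \min_A u_i$.
Hedges leaves open how players compare intervals, and we allow a range of answers.

\begin{definition}
A \emph{cautious order} is a total preorder $\preceq$ on compact intervals that agrees with $\leq$ on real numbers and satisfies $[a, b] \preceq a$.
\end{definition}

One example is the \emph{lower endpoint order}, in which $[a, b] \preceq [a', b']$ iff $a \leq a'$.
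Another puts every nondegenerate interval below every real number.

The \emph{mutual observation game} is the scalar of $\mathbf{OG} (\mathbf{Int} (\mathbf{DCPO}))$ with one decision for each player, whose output is copied to all the other decisions and to the payoff box $(\hat u_i)_i$.
We only need its concrete description.
A strategy for player $i$ is a Scott-continuous map $\sigma_i : \prod_{j \neq i} \K X_j \to \K X_i$.
The \emph{play} of a strategy profile is the least fixpoint $P$ of
\[ \Phi (A) = \prod_i \sigma_i (A_{-i}) \]
The rest of the diagram presents player $i$ with a history $h_i$ and a continuation $k_i$.
Here $h_i (B)$ is the least solution $A_{-i}$ of the equations $A_j = \sigma_j (A_{-j})$, $j \neq i$, with $A_i = B$ held fixed, and $k_i (B) = \hat u_i (B, h_i (B))$.
Both maps are Scott-continuous.
By Beki\'c's rule for simultaneous fixpoints \cite{Bekic}, $P_i = \mu B . \sigma_i (h_i (B))$ and $P_{-i} = h_i (P_i)$.
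Hedges' equilibrium condition is $P_i \in \arg\max (k_i)$ for every $i$.

\begin{definition}
A strategy profile is a \emph{terminating equilibrium} if its play is a single point $z \in X$ and $k_i (B) \preceq u_i (z)$ for all $i$ and all $B \in \K X_i$.
We then call $z$ an \emph{outcome} of the game.
\end{definition}

As usual for real numbers, the point $z$ may be reached only in the limit.
An outcome for the lower endpoint order is an outcome for every cautious order.
It also remains one if $\hat u_i$ is replaced by a less defined extension, such as the strict one in Hedges' example, with $\bot$ ranked below every real.
Our nonexistence results, by contrast, do use the most defined extension.

\section{Rugged spaces}

\begin{definition}
A compact metric space $Y$ is \emph{rugged} if, for every continuous $f : Y \to \R$, every nonempty open subset of $Y$ contains a (not necessarily strict) local maximum of $f$.
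\end{definition}

If every nonempty open set contains a nonempty clopen set then $Y$ is rugged, since we can maximise over the latter.
This covers all totally disconnected spaces.
A space with a nonempty open subset of the form $(0, 1) \times Z$ is not rugged: restrict the first coordinate to a compact neighbourhood and extend it by Tietze's theorem.
This covers manifolds and polyhedra of positive dimension.

\begin{proposition}
There is a connected rugged space with more than one point.
\end{proposition}

\begin{proof}
Let $S$ be the closure of the ray $\{ (s, \sin (1/s)) \mid 0 < s \leq 1 \}$, and let $p = (0, 0)$.
Every continuous $f$ on $S$ has a local maximum other than $p$.
Indeed, if there is none on the ray then $f$ increases as $s$ decreases, and so every point of the limit segment is a global maximum.

Let $D$ be a countable dense subset of the ray.
We attach a copy of $S$ by its point $p$ at each point of $D$, and repeat.
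Formally, writing $D^*$ for the set of finite words, let
\[ Y = \{ \xi \in S^{D^*} \mid \xi (wd) = p \text{ or } \xi (w) = d, \text{ for all } w \in D^*, d \in D \} \]
This is compact and metrisable, and we call its constant point $p$ the root.
It is connected, because the points with finitely many coordinates different from $p$ are dense, and each is joined to the root by finitely many copies of $S$.
For $w = d_1 \cdots d_k$, the conditions $\xi (d_1 \cdots d_{j - 1}) = d_j$ for $j \leq k$ define a copy $Y_w$ of $Y$, which is open once its root is removed.

Every nonempty open set contains some $Y_w$.
To see this, take a basic open set and a point $\xi$ in it with finitely many coordinates different from $p$.
Let $w$ be the longest such coordinate, or the empty word if there is none.
Then $Y_{wd}$ lies in the open set for any $d$ near $\xi (w)$ such that no constrained coordinate begins with $wd$.

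It remains to show that every continuous $f$ on $Y$ has a local maximum other than the root, since this then applies to each $Y_w$.
If on some $Y_d$ the function exceeds its value at the root of $Y_d$, take its maximum on $Y_d$.
Otherwise $f \leq f \circ r$, where $r$ retracts $Y$ onto the first copy of $S$ by collapsing each $Y_d$ to its root.
Then a local maximum of $f$ on that copy is a local maximum on $Y$.
\end{proof}

\section{Ruling out equilibria}

In this section $\preceq$ is any cautious order.
We only use deviations whose payoff is an exact real number.
If $z$ is an outcome, then:
\begin{enumerate}
\item[(i)] If $u_i (y, -)$ is constant, its value is at most $u_i (z)$.
\item[(ii)] Let $W$ be a neighbourhood of $z_{-i}$. For all $y$ sufficiently near $z_i$, if $u_i (y, -)$ is constant on $W$ then its value there is at most $u_i (z)$.
\end{enumerate}
The first is immediate.
The second follows from \eqref{eq:usc}, since $h_i (z_i) = z_{-i}$.

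\begin{proposition}\label{prop:necessity}
If $X_1$ is infinite and $X_2$ is not rugged, there are continuous payoffs with no terminating equilibrium.
\end{proposition}

\begin{proof}
Choose a continuous $f_0$ on $X_2$ and a nonempty open set $V$ containing no local maximum of $f_0$.
Fix $y_* \in V$, normalise so that $f_0 (y_*) = 0$, and put $f_1 = -d (-, y_*)$.
Take a continuous $g : X_2 \to [0, 1]$ that vanishes outside $V$ and has $g (y_*) = 1$, and put
\[ g_0 = \min (2, 6g) \qquad g_1 = \min (2, 6 - 6g) \]
Thus $g_0$ vanishes outside $V$, $g_1 (y_*) = 0$, and every point has a neighbourhood on which $g_0$ or $g_1$ is constantly $2$.
We read the subscripts of $f$ and $g$ modulo $2$.

Let $x_*$ be a nonisolated point of $X_1$, and choose $x_k \neq x_*$ whose distances $t_k = d (x_k, x_*)$ satisfy $t_{k + 1} \leq t_k / 4$.
The balls of radius $t_k / 2$ about the $x_k$ are disjoint.
Take continuous $a_k, b_k : X_1 \to [0, 1]$ vanishing outside the $k$th ball, with $a_k (x_k) = 1$ and with $b_k = 1$ wherever $a_k > 0$.
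For $x \in X_1$ and $y \in X_2$, the first two players receive
\[ u_1 = -d (x, x_*) + \sum_k t_k a_k (x) g_k (y) \qquad u_2 = \sum_k t_k b_k (x) f_k (y) \]
Both series converge uniformly.
Any other players receive $0$.

Suppose that $x, y$ are the first two coordinates of an outcome.
The moves $x_*$ and $y_*$ give their players exactly $0$, so by (i) both payoffs at the outcome are nonnegative.

If $x = x_*$ then player 1 receives $0$.
Choose a parity $e$ with $g_e = 2$ on a neighbourhood of $y$.
For $k$ of that parity, the move $x_k$ gives exactly $t_k > 0$ against the whole neighbourhood.
Since $x_k \to x$, this contradicts (ii).

So $x \neq x_*$, and $u_1 \geq 0$ forces $a_k (x) > 0$ and $g_k (y) > 0$ for some $k$.
Against the neighbourhood $\{ a_k > 0 \}$ of $x$, each move $y'$ gives player 2 exactly $t_k f_k (y')$.
If $k$ is odd then $u_2 \geq 0$ forces $y = y_*$, contradicting $g_1 (y) > 0$.
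If $k$ is even then $y \in V$, and by (ii) $y$ is a local maximum of $f_0$, contradicting the choice of $V$.
\end{proof}

\section{Schedules}

From now on we use the lower endpoint order.
Since $k_i$ is monotone, a deviation to a set is no better than a deviation to any of its points.
A profile with play $z$ is therefore an equilibrium iff $\lo_i (y, h_i (y)) \leq u_i (z)$ for all $i$ and $y \in X_i$.

We can describe outcomes without mentioning strategies.
Let the players take turns cyclically, turn $t \geq 0$ belonging to player $i (t) = 1 + (t \bmod n)$.

\begin{definition}
A \emph{schedule} for $z \in X$ is a sequence of boxes $X = K^0 \supseteq K^1 \supseteq \cdots$ with intersection $\{ z \}$, such that for every $t$, writing $i = i (t)$:
\begin{itemize}
\item $K^{t + 1}_{-i} = K^t_{-i}$
\item there is an open $N^t \supseteq K^t_i$ with $\lo_i (y, K^t_{-i}) \leq u_i (z)$ for all $y \in N^t$.
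\end{itemize}
\end{definition}

That is, a player is asked to narrow her options at a time when the others can still punish all of them, and all nearby moves as well.

\begin{proposition}\label{prop:schedule}
A point $z$ is an outcome iff it has a schedule.
In that case it has a schedule consisting of neighbourhoods of $z$.
\end{proposition}

\begin{proof}
Suppose we have a schedule.
By taking finite intersections, we can assume that $N^t$ decreases along each player's turns.
Put $O^t_j = N^s$, where $s \geq t$ is least with $i (s) = j$.
Then $K^t_j \subseteq O^t_j$, $O^0_j = X_j$, and $O^{t + 1}_j = O^t_j$ unless $j = i (t)$.
Define
\[ \sigma_j (A_{-j}) = \bigcap \{ K^{t + 1}_j \mid A_{-j} \subseteq O^t_{-j} \} \]
This is Scott-continuous because each condition $A_{-j} \subseteq O^t_{-j}$ is Scott-open.
By induction $\Phi^t (X) \subseteq K^t$, so the play is $z$.

Let player $i$ deviate to $y$.
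If there is a last $t$ with $y \in O^t_i$, then $i = i (t)$ and $y \in N^t$.
In this case $h_i (y) \supseteq K^{t + 1}_{-i} = K^t_{-i}$, so she receives at most $u_i (z)$.
Otherwise $y \in N^t$ at all her turns.
Since $z_{-i} \in h_i (y)$, she receives at most $u_i (y, z_{-i}) = \lim_t \lo_i (y, K^t_{-i}) \leq u_i (z)$.

Conversely, take a terminating equilibrium with play $z$.
We construct boxes with $\Phi (K^t) \subseteq \inte K^t$, starting from $K^0 = X$.
For $i = i (t)$, let $K^{t + 1}_i \subseteq K^t_i$ be a compact neighbourhood of $\sigma_i (K^t_{-i})$ lying within distance $2^{-t}$ of it, and leave the other sides unchanged.
Then $\Phi (K^{t + 1}) \subseteq \Phi (K^t) \subseteq \inte K^{t + 1}$, as required.
By continuity $\bigcap_t K^t$ is a fixpoint of $\Phi$.
It is contained in the least fixpoint, so it is $\{ z \}$, and $z \in \Phi (K^t) \subseteq \inte K^t$.

Now fix $t$, let $i = i (t)$, and consider the box $A$ with $A_i = K^t_i$ and $A_{-i} = h_i (K^t_i)$.
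We have $A \subseteq K^s$ for all $s \leq t$, by induction on $s$: there is nothing to check for side $i$, and at a turn of $j \neq i$ we have $A_j = \sigma_j (A_{-j}) \subseteq \sigma_j (K^s_{-j}) \subseteq K^{s + 1}_j$.
Hence
\[ h_i (K^t_i) = \Phi (A)_{-i} \subseteq \Phi (K^t)_{-i} \subseteq \inte K^t_{-i} \]
By \eqref{eq:usc} there is an open $N^t \supseteq K^t_i$ such that $h_i (y) \subseteq K^t_{-i}$ for all $y \in N^t$.
For these $y$ we get $\lo_i (y, K^t_{-i}) \leq \lo_i (y, h_i (y)) \leq u_i (z)$.
\end{proof}

On a totally disconnected space a schedule is easy to find: at each turn, shrink to a small clopen set containing a maximin move.
In general the difficulty lies in the open sets $N^t$.
Moves kept in order to punish one player must themselves be punishable, together with their neighbours, and the attempt to arrange this threatens to enlarge the boxes forever.

\section{Settling a player}

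Ruggedness concerns one function at a time.
We first use Baire category to apply it to an open family of functions at once.
For a nonempty compact $F \subseteq Y$, let $\mathcal H (F)$ be the space of compact sets $K$ with $F \subseteq K \subseteq Y$, which is compact in the Hausdorff metric.

\begin{proposition}\label{prop:baire}
Let $Y$ be rugged, $\mathcal O \subseteq \mathcal H (F)$ nonempty and open, $Q$ a nonempty locally compact metric space, and $f : Y \times Q \to \R$ continuous.
Then there are $L \in \mathcal O$ equal to the closure of its interior, a compact $M$ with $F \subseteq M \subseteq \inte L$, and a nonempty open $Q' \subseteq Q$, such that
\[ \max_L f (-, q) = \max_M f (-, q) \quad \text{for all } q \in Q' \]
\end{proposition}

\begin{proof}
Fix $E \in \mathcal O$ and $q \in Q$, and write $\varphi = f (-, q)$.
If $\varphi \leq \max_E \varphi$ on a neighbourhood of $E$, put $E' = E$.
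Otherwise the open set $\{ \varphi > \max_E \varphi \}$ comes arbitrarily close to $E$.
By ruggedness it contains a local maximum $e$ so close to $E$ that $E' = E \cup \{ e \}$ lies in $\mathcal O$.
In both cases $\varphi \leq \max_{E'} \varphi$ on a neighbourhood of $E'$.

Fix a countable base of $Y$.
Inside that neighbourhood we can find $L$ and $M$, each the closure of a finite union of basic open sets, with $E' \subseteq M \subseteq \inte L$ and $L \in \mathcal O$.
They satisfy the required equation at $q$.
There are countably many such pairs $(L, M)$, and each satisfies the equation on a closed subset of $Q$.
These subsets cover $Q$, so by Baire's theorem one of them has nonempty interior.
\end{proof}

A \emph{bracket} is a pair $(F, U)$ in which $F$ is a box and $U \supseteq F$ is a product of open sets.
We think of $F$ as the moves we have promised to keep available, and $U$ as the moves we may still add.
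A bracket $(F', U')$ \emph{refines} $(F, U)$ if $F \subseteq F' \subseteq U' \subseteq U$.

\begin{definition}
A bracket $(F, U)$ \emph{settles} player $i$ at level $m \in \R$ if:
\begin{enumerate}
\item[(a)] $\lo_i (y, F_{-i}) \leq m$ for every $y \in U_i$
\item[(b)] for every $w \in U_{-i}$ there is $a \in F_i$ with $u_i (a, -) \geq m$ on a neighbourhood of $w$.
\end{enumerate}
\end{definition}

Informally, she gets at most $m$ by moving first, and at least $m$ by moving second with only approximate knowledge of the other moves.
Both conditions are preserved by refinement.

\begin{proposition}\label{prop:settle}
If every $X_j$ is rugged, then for each $i$ every bracket has a refinement that settles player $i$ at some level.
\end{proposition}

\begin{proof}
Let the bracket be $(F, U)$, and relabel so that $i = n$.
For a box $K$, put
\[ \alpha (K) = \max_{y \in K_n} \min_{w \in K_{-n}} u_n (y, w) \qquad \beta (K) = \min_{w \in K_{-n}} \max_{y \in K_n} u_n (y, w) \]
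These are continuous in the Hausdorff metric, and $\alpha \leq \beta$.
We first find a box on which both outer optima are attained in the interior.

Start with $\mathcal O_j = \{ K \in \mathcal H (F_j) \mid K \subseteq U_j \}$.
For $j = 1, \ldots, n - 1$ in turn, apply proposition \ref{prop:baire} to $\mathcal O_j$, with $Q = \mathcal O_{j + 1} \times \cdots \times \mathcal O_n$ and
\[ f (y, K_{j + 1}, \ldots, K_n) = -\beta (M_1, \ldots, M_{j - 1}, \{ y \}, K_{j + 1}, \ldots, K_n) \]
This yields $L_j$, $M_j$ and $Q'$.
Before continuing, shrink $\mathcal O_{j + 1}, \ldots, \mathcal O_n$ to nonempty open sets whose product lies in $Q'$.
Finally obtain $L_n$ and $M_n$ from $\mathcal O_n$, with $Q$ a point and $f (y) = \lo_n (y, L_{-n})$.

Now $F \subseteq \inte L$ and $L \subseteq U$.
By construction, replacing $L_1, \ldots, L_{n - 1}$ by $M_1, \ldots, M_{n - 1}$ one after another leaves $\beta$ unchanged.
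So the minimum defining $\beta (L)$ is attained at some $b \in \inte L_{-n}$.
The last step says that the maximum defining $\alpha (L)$ is attained at some $a \in \inte L_n$.
We put $U' = \inte L$ and distinguish two cases.

If $\alpha (L) = \beta (L)$, let $m$ be this value, and obtain $F'$ by adding $a$ to $F_n$ and $b_j$ to $F_j$ for $j < n$.
Then $u_n (-, b) \leq m$ on $U'_n$ and $u_n (a, -) \geq m$ on $U'_{-n}$, which give (a) and (b).

Otherwise choose $\alpha (L) < m < \beta (L)$.
Since $\inte L_j$ is dense in $L_j$, we can add finitely many of its points to $F_j$ to get $F'_j$ as close to $L_j$ as we like.
In particular we can arrange that $\alpha (F'_{-n}, L_n) < m < \beta (L_{-n}, F'_n)$.
The first inequality gives (a).
The second says that each $w \in L_{-n}$ has some $a' \in F'_n$ with $u_n (a', w) > m$, and (b) follows by continuity.
\end{proof}

\section{Constructing equilibria}

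\begin{proposition}\label{prop:sufficiency}
If every $X_j$ is rugged, then for all continuous payoffs some point has a schedule.
\end{proposition}

\begin{proof}
We construct brackets $(F^t, U^t)$ and numbers $\varepsilon_t > 0$, starting from $F^0 = U^0 = X$ and $\varepsilon_0 = 1$.

At turn $t$, let $i = i (t)$.
Write $F^t_i$ as a union of nonempty compact sets $E_1, \ldots, E_r$, with each $E_l$ contained in an open $O_l \subseteq U^t_i$ of diameter at most $\varepsilon_t$.
For $l = 1, \ldots, r$ in turn, apply proposition \ref{prop:settle} to the bracket whose $i$th side is $(E_l, O_l)$.
Its other sides are $(F^t_{-i}, U^t_{-i})$ for $l = 1$, and thereafter are those produced by the previous application.
Call the refined $i$th sides $(E'_l, O'_l)$, the levels $m_l$, and the final other sides $(F^{t + 1}_{-i}, V_{-i})$.
Since settling is preserved by refinement, these final sides together with any $(E'_l, O'_l)$ settle player $i$ at level $m_l$.

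Put $N^t = \bigcup_l O'_l$ and $m^t = \max_l m_l$, and let $(F^{t + 1}_i, V_i)$ be a pair $(E'_l, O'_l)$ attaining this maximum.
Choose open $U^{t + 1}_j \supseteq F^{t + 1}_j$ with closure inside $V_j$, for every $j$.
We then have:
\begin{enumerate}
\item $\overline{U^{t + 1}} \subseteq U^t$, the diameter of $U^{t + 1}_i$ is at most $\varepsilon_t$, and $F^t_j \subseteq F^{t + 1}_j$ for $j \neq i$.
\item $F^t_i \cup \overline{U^{t + 1}_i} \subseteq N^t$, and $\lo_i (y, F^{t + 1}_{-i}) \leq m^t$ for all $y \in N^t$.
\end{enumerate}
By (b) and the Lebesgue number lemma on $\overline{U^{t + 1}_{-i}}$, we can choose $\varepsilon_{t + 1} \leq \varepsilon_t / 2$ so that:
\begin{enumerate}
\item[3.] For every $W \subseteq U^{t + 1}_{-i}$ of diameter at most $\varepsilon_{t + 1}$, there is $a \in F^{t + 1}_i$ with $u_i (a, -) \geq m^t$ on $W$.
\end{enumerate}
This completes the construction.
By 1, the $U^t$ intersect in a single point $z$.

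We claim that $m^t \leq u_i (z)$ for $i = i (t)$.
Her next turn is $s = t + n$.
Every other player has a turn in between, so $U^s_{-i}$ has diameter at most $\varepsilon_{t + 1}$.
By 3, there is $a^t \in F^{t + 1}_i \subseteq F^s_i$ with $u_i (a^t, -) \geq m^t$ on $U^s_{-i}$.
This set contains $F^{s + 1}_{-i}$, so 2 at turn $s$ gives $m^t \leq m^s$.
It also contains $z_{-i}$, so $m^t \leq u_i (a^t, z_{-i})$.
Along her turns the levels are thus nondecreasing, and bounded by numbers that converge to $u_i (z)$, since $a^t \to z_i$.
The claim follows.

Finally define
\[ K^t_j = F^s_j \cup \overline{U^{s + 1}_j} \quad \text{where $s \geq t$ is least with $i (s) = j$} \]
We have $K^0 = X$, because $F_j$ does not shrink before the first turn of $j$.
Side $j$ changes only at a turn $s$ of $j$, when it is replaced by a subset of $U^{s + 1}_j$ containing $z_j$.
So the boxes decrease to $\{ z \}$.
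For $i = i (t)$ we have $K^t_i \subseteq N^t$ by 2, and $F^{t + 1}_{-i} \subseteq K^t_{-i}$ by 1.
Hence $\lo_i (y, K^t_{-i}) \leq m^t \leq u_i (z)$ for all $y \in N^t$, and we have a schedule.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:main}]
If condition 2 fails then some space is not rugged and a different one is infinite, so proposition \ref{prop:necessity} applies.

For the converse it suffices to treat the lower endpoint order, and so by proposition \ref{prop:schedule} to find a schedule.
If all the spaces are rugged we have just done so.
Otherwise relabel so that $X_1, \ldots, X_{n - 1}$ are finite.
At her first turn $t$, let player $i$ shrink to a single point $z_i$ maximising $\lo_i (-, K^t_{-i})$.
The condition at that turn holds with $N^t = X_i$, since $z_{-i} \in K^t_{-i}$.
At later turns nothing changes, and we take $N^t = \{ z_i \}$ for $i < n$ and $N^t = X_n$ for $i = n$.
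\end{proof}

\section{Computable game theory on the square}

We now take two players whose move spaces are compact intervals, with $u_1 = u$ and $u_2 = -u$, still using the lower endpoint order.
Let $(x, y)$ be an outcome and $c = u (x, y)$.
The first two turns of a schedule give
\begin{equation}\label{eq:ir}
\max_{x'} \min_{y'} u (x', y') \leq c \leq \min_{y'} \max_{x'} u (x', y')
\end{equation}
A \emph{chain} is an infinite sequence of moves, alternating between the players, in which each $x'$ is followed by a $y'$ with $u (x', y') \leq c$, and each $y'$ by an $x''$ with $u (x'', y') \geq c$.

\begin{proposition}\label{prop:chain}
Let $(x, y)$ be an outcome.
\begin{enumerate}
\item Every move begins a chain whose two subsequences converge to $x$ and $y$.
\item If near $(x, y)$ the function $u$ is strictly increasing (decreasing) in its first argument, then $x$ is the right (left) endpoint. If it is strictly increasing (decreasing) in its second argument, then $y$ is the left (right) endpoint.
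\end{enumerate}
\end{proposition}

\begin{proof}
Take a schedule consisting of neighbourhoods of $(x, y)$.
At a turn $t$ of player $i$, every move in $K^t_i$ can be followed by one in $K^t_{-i} = K^{t + 1}_{-i}$, and $t + 1$ is the other player's turn.
Iterating gives a chain that stays in $K^t$ and converges to the outcome.
Taking $t = 0, 1$ proves the first part.

Suppose $u$ is strictly increasing in its first argument on a rectangle containing $K^t$, where $i (t) = 1$, and that $x$ is not the right endpoint.
Begin such a chain at $x_0 \in K^t_1$ with $x_0 > x$.
Then $u (x_k, y_k) \leq c \leq u (x_{k + 1}, y_k)$ gives $x_{k + 1} \geq x_k$, contradicting convergence.
The other cases are symmetric.
\end{proof}

We use the following classical facts about trees $T \subseteq \mathbb N^*$ \cite[section 27]{Kechris}, \cite[chapter 16]{Rogers}.
The trees with an infinite branch form a complete analytic set, and the corresponding problem for computable trees is $\Sigma^1_1$-complete.
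By a theorem of Kleene, some computable tree has an infinite branch but no hyperarithmetic one.

\begin{proposition}
For the lower endpoint order, the set of $u \in C ([0, 1]^2)$ whose zero-sum game has a terminating equilibrium is complete analytic, and the corresponding problem for computable $u$ is $\Sigma^1_1$-complete.
Some computable $u$ has outcomes but no hyperarithmetic outcome.
\end{proposition}

\begin{proof}
In the proof of proposition \ref{prop:schedule}, all the $K^t_j$ and $N^t$ can be taken to be finite unions of rational intervals.
Being a schedule is an arithmetical property of such a sequence and $u$, which gives the upper bounds.

For hardness, let $Z$ be the middle-thirds Cantor set.
For a binary word $w$, let $I_w$ be the closed interval with address $w$ in its construction, and $G_w$ the open middle third of $I_w$.
Code a finite or infinite sequence $(n_1, n_2, \ldots)$ by the word $0^{n_1 + 1} 1 0^{n_2 + 1} 1 \cdots$.
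Given a nonempty tree $T$, let $\ell (w)$ be the greatest length of a member of $T$ whose code is a prefix of $w$.
Put $p (x) = 2^{-\ell (w)}$ if $x \in G_w$ with $w$ of odd length, and $p (x) = 0$ otherwise.
With $a (x) = d (x, Z)$, define
\[ u (x, y) = a (x) \left( |y - p (x)| - a (x) \right) \]
This vanishes over $Z$ and is bounded by $3^{-|w|}$ in absolute value over $G_w$, so it is continuous, and computable uniformly in $T$.
We show that the outcomes are exactly the points $(x, 0)$ where $x \in Z$ has an address $\xi$ coding an infinite branch of $T$.
Since such an $x$ computes the branch, all the claims follow.

Given such an $x$, write $\xi_k$ for the prefix of $\xi$ of length $k$.
Then $\ell (\xi_k) \to \infty$, and $x \in \inte I_{\xi_k}$ because $\xi$ is not eventually constant.
Let player 1 shrink at once to $\{ x \}$, and let player 2 shrink at her $k$th turn to $[0, 2^{-\ell (\xi_k)}]$.
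This interval contains $p (x')$ for all $x' \in I_{\xi_k}$.
Since $u (x', p (x')) \leq 0$ for all $x'$ and $u (x, -) = 0$, this is a schedule.

Conversely let $(x, y)$ be an outcome, so $u (x, y) \geq 0$ by \eqref{eq:ir}.
If $x \notin Z$ then $y \neq p (x)$.
Near $(x, y)$ the payoff then strictly decreases as the second argument moves towards $p (x)$, contradicting proposition \ref{prop:chain}.
So $x \in Z$, with some address $\xi$, and $u (x, y) = 0$.
Let $x_k$ be the midpoint of $G_{\xi_k}$, and take a schedule of neighbourhoods.
For each turn $t$ of player 1 and all large $k$ we have $x_k \in K^t_1$, so $K^t_2$ contains a point within $a (x_k)$ of $p (x_k)$.
Hence $p (x_k) \to y$.
The even terms give $y = 0$, and the odd terms then give $\ell (\xi_k) \to \infty$, which says that $\xi$ codes a branch.
\end{proof}

The payoffs used so far have many exact ties, so one might hope that nonexistence among zero-sum games disappears under perturbation.
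For a worked example to the contrary, consider on $[-2, 2]^2$ the polynomial
\[ q (x, y) = x^2 - y^2 + \tfrac13 xy (x^2 + y^2 - 2) \]
It treats the players symmetrically, in the sense that $q (y, -x) = -q (x, y)$.

\begin{proposition}
For the lower endpoint order, no zero-sum game with payoff sufficiently close to $q$ in $C^1 ([-2, 2]^2)$ has a terminating equilibrium.
\end{proposition}

\begin{proof}
Otherwise there are $u^k \to q$ in $C^1$ with outcomes $z^k$ converging to some $z$.
Write $c_k = u^k (z^k)$.

We first show that $z$ is the origin.
Since $q (0, y) \geq -4$ and $q (x, 0) \leq 4$, \eqref{eq:ir} gives $|q (z)| \leq 4$.
This excludes the corners, where $q = \pm 8$.
If a coordinate of $z$ is interior, then by proposition \ref{prop:chain} the corresponding partial derivative of $u^k$ vanishes at $z^k$ for large $k$, and so that of $q$ vanishes at $z$.
This excludes the edges, by symmetry, because $q_x (x, 2) = 2x^2 + 2x + \frac43 > 0$.
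So $z$ is a critical point.
In polar coordinates with $\rho = x^2 + y^2$, we have $q = A \cos 2\theta + B \sin 2\theta$ for $A = \rho$ and $B = \rho (\rho - 2) / 6$.
Away from the origin, $q_\rho = q_\theta = 0$ would require $AA' + BB' = 0$, whereas
\[ AA' + BB' = \rho \left( 1 + \tfrac1{18} (\rho - 1) (\rho - 2) \right) > 0 \]
Thus $z^k \to (0, 0)$ and $c_k \to 0$.

Next, $q$ vanishes at $(1, 1)$, $(-1, 1)$, $(-1, -1)$ and $(1, -1)$, where its gradients are $\frac43$ times
\[ (2, -1) \qquad (-1, -2) \qquad (-2, 1) \qquad (1, 2) \]
Consider the map taking $(a_-, a_+, b_-, b_+)$ to the four values $q (a_\pm, b_\pm)$.
A vector in the kernel of its derivative at $(-1, 1, -1, 1)$ satisfies $\dot b_+ = 2 \dot a_+$, $\dot a_- = -2 \dot b_+$, $\dot b_- = 2 \dot a_-$ and $\dot a_+ = -2 \dot b_-$, and so is zero.
A nondegenerate zero persists under $C^1$ perturbation.
For large $k$ there are therefore open intervals $I_k$ and $J_k$, with endpoints converging to $\pm 1$, such that $u^k = c_k$ at all four corners of $I_k \times J_k$.

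We claim that for large $k$,
\[ u^k (x, y) > c_k \text{ if } x \notin I_k, y \in J_k \qquad\qquad u^k (x, y) < c_k \text{ if } x \in I_k, y \notin J_k \]
On small fixed squares around the points $(\pm 1, \pm 1)$, this holds because $u^k$ strictly increases with $|x|$ and strictly decreases with $|y|$.
For the rest, note that when $|x| \geq 1 \geq |y|$ we have $|x^2 + y^2 - 2| \leq x^2 - y^2$ and $|xy| \leq 2$, so $q \geq (x^2 - y^2) / 3$.
Hence $q$ is positive on this compact region except at those four points.
By symmetry it is negative on $|y| \geq 1 \geq |x|$, with the same exceptions.
Outside the small squares, the claim now follows from uniform convergence.

By the claim, a chain beginning at $x = 2$ never enters $I_k$ or $J_k$.
But $z^k \in I_k \times J_k$ for large $k$, contradicting proposition \ref{prop:chain}.
\end{proof}

Finally, let the players of $q$ choose binary streams $\xi$, standing for the numbers $-2 + 4 \sum_{k \geq 1} \xi (k) 2^{-k}$.
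Proposition \ref{prop:main} now promises a terminating equilibrium, and we can write one down.
Player 1 plays $1000 \cdots$, which stands for $0$, without looking.
Player 2 waits for his first digit, and plays $-2$ if it is $1$ and $2$ if it is $0$.
The resulting payoff is $q (0, -2) = -4$.
Player 2 cannot improve on this, since $q (0, y) = -y^2$.
Nor can player 1, since $q (x, -2) \leq -4$ for $x \geq 0$ and $q (x, 2) \leq -4$ for $x \leq 0$.
The equilibrium rests on the first digit assigning a sign to zero, which no continuous strategy can read from the real number itself.

\end{document}
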